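# Why an Ordered Field? A Converse for the Canonical Game in Oriented Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brooks and Reny (2023) reduce linear programming (LP) over any ordered field to a matrix game. Their game joins the primal and dual constraints with one further inequality, which singles out the saddle points whichever way the original inequalities are directed. LP duality extends from ordered fields to all oriented matroids. We show that this construction does not. Consider a class of oriented matroids closed under minors, duality, and copying of elements. Suppose that, for each of its programs, the class contains a system that singles out the saddle points in this way, using any number of further variables and inequalities. Then every member of the class is realizable over the reals. In particular, the commutativity of the field cannot be dropped. For a single program whose objective also appears among its constraints, such a system exists as an oriented matroid if and only if there is no improving cycle of pivots.

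Keywords: Matrix games, linear programming, oriented matroids, realizability.

JEL Codes: C61, C65, C72.

## 1 Introduction

Dantzig (1951) turned an LP problem into a game by writing its two programs as the single system

$$Ax\le b,\qquad A^\top y\ge c,\qquad c^\top x\ge b^\top y,\qquad x,y\ge0.\tag{1}$$

His reduction left one case open, which Adler (2013) settled. Brooks and Reny (2023) then built from (1) a *canonical game*, each of whose equilibria delivers a saddle point or an unbounded direction. The later games of von Stengel (2024) and of Adler and von Stengel (2026) contain the same system.

Brooks and Reny assume very little. Their theorem holds over every ordered field, and its proof rests on signs and linear independence. These are the ingredients of an *oriented matroid*, and LP duality holds in every oriented matroid, including those that come from no field (Bland, 1977; Folkman and Lawrence, 1978). One might therefore expect the canonical game to extend well beyond ordered fields. The purpose of this note is to show that it does not.

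We use one feature of (1). An $m\times n$ problem has $2^{m+n}$ variants, obtained by reversing some of its inequalities together with their dual partners. The one constraint $c^\top x\ge b^\top y$ singles out the saddle points of all of them. We call any system with this feature a *saddle system*, and we allow it any number of further variables and constraints.

Our main result concerns classes of oriented matroids that are closed under minors, duality, and copying of elements. If such a class contains a saddle system for each of its programs, then all of its members are realizable over the reals (Theorem 1). Within this framework, the generality chosen by Brooks and Reny is the greatest possible, and enlarging the game does not help. In an addendum we ask when a single program has a saddle system, with no requirement that the system belong to a given class. For programs whose objective also appears as a constraint, the answer is the *Euclidean* condition of Edmonds, Fukuda, and Mandel (Theorem 2; see Fukuda, 1982, and Mandel, 1982).

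The proof of Theorem 1 recovers the field from the saddle systems. A saddle system lets us intersect a line with a hyperplane, and repeated intersections produce a projective space over an ordered division ring. Passing to the dual program reverses the order of multiplication, and a saddle system forces the two orders to agree.

The middle part of this argument is classical. Intersection properties of oriented matroids were studied by Bachem and Kern (1986) and Bachem and Wanka (1989). The coordinates come from Veblen and Young (1910), and the recovery of an order from signs follows Sperner (1949); see also Kalhoff (2000). The closest result we know is that of Bérczi et al. (2025), who characterize the matroids representable over division rings by iterated tensor products and extension properties. The new parts here are the extraction of an intersection point from an arbitrary saddle system, the proof of commutativity, and Theorem 2.

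## 2 Preliminaries

Björner et al. (1999) is the reference for the standard facts used below.

For sign vectors $X,Y\in\{-,0,+\}^S$, the *composition* $X\circ Y$ equals $X$ where $X$ is nonzero and $Y$ elsewhere. We say that $X$ *conforms to* $Y$ if $X_e\in\{0,Y_e\}$ for all $e$. An *oriented matroid* on a finite set $S$ is a set $M$ of sign vectors, called *covectors*, that contains $0$, is closed under negation and composition, and admits *elimination*: if $X,Y\in M$ and $X_eY_e=-$, then some $V\in M$ has $V_e=0$ and agrees with $X\circ Y$ at every $i$ with $X_iY_i\ne-$. The sign vectors of a right subspace of $K^S$, where $K$ is an ordered division ring, form an oriented matroid. It is said to be *realizable over* $K$.

The nonzero covectors of minimal support are the *cocircuits*. Their zero sets are the hyperplanes of the underlying matroid, to which the words rank, span, loop, and connected refer. Each covector is the composition of the cocircuits conforming to it.

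The *deletion* $M\setminus T$ drops the coordinates in $T$. The *contraction* $M/T$ keeps only the covectors that vanish on $T$ and then drops those coordinates. A *minor* results from these two operations. If contracting $T$ does not lower the rank of a set disjoint from $T$, then it does not change the oriented matroid on that set. The *dual* $M^*$ consists of the sign vectors $Y$ *orthogonal* to every $X\in M$, meaning that the products $X_eY_e$ are all zero or include both signs. A *copy* of an element is an element with the same sign in every covector.

A *program* $(M,g,f)$ is an oriented matroid on $E\cup\{g,f\}$ in which $g$ is not a loop and $f$ is not a coloop. The LP problem $(A,b,c)$ gives a program in which $M$ and $M^*$ consist of the signs of the vectors

$$(x,\ \tau b-Ax;\ \tau,\ c^\top x)\qquad\text{and}\qquad(A^\top y-\tau c,\ y;\ -b^\top y,\ \tau),$$

respectively. Thus $E$ indexes the inequalities, $g$ the constant term, and $f$ the objective. The dual program is $(M^*,f,g)$.

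A *basis of the program* is a set $J\subseteq E$ such that $J\cup\{g\}$ is a basis of $M$. It determines a cocircuit $X^J$ of $M$ that vanishes on $J$ and has $X^J_g=+$. It also determines a cocircuit $Y^J$ of $M^*$ that vanishes on $E\setminus J$ and has $Y^J_f=+$. For $j\in J$, the two cocircuits $\pm D$ of $M$ that vanish on $(J\setminus\{j\})\cup\{g\}$ are the *edge directions* at $j$. By orthogonality,

$$D_f=-D_jY^J_j.\tag{2}$$

Let $E^*$ be a disjoint replica of $E$. The *joint system* $M^\times$, on $E\cup E^*\cup\{\tau\}$, consists of the sign vectors $(X_E,Y_E,X_g)$ with $X\in M$, $Y\in M^*$, and $X_g=Y_f$. It is an oriented matroid, the parallel connection of $M\setminus f$ and $M^*\setminus g$.[1] Its covectors with $\tau=+$ are called *pairs*. A pair is *concordant* if $X_eY_e\ge0$ for all $e\in E$, and *complementary* if all these products vanish. The concordant pairs are the feasible pairs of the $2^{|E|}$ variants of the program, and the complementary pairs are their saddle points.

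[1] To eliminate an element, do so first in a factor that contains it. If the two covectors have opposite signs at $\tau$, the other factor can match any resulting sign at $\tau$, by composing in either order or by eliminating $\tau$. Otherwise, composition in the other factor suffices.

The next definition is the central one. Let $N$ be an oriented matroid with a set $Z$ of further elements such that $N\setminus Z=M^\times$. A covector of $M^\times$ is *accepted* if it extends to a covector of $N$ that is non-negative on $Z$. We call $N$ a *saddle system* for the program if

- **(A1)** every accepted concordant pair is complementary, and
- **(A2)** every covector of $M^\times$ that conforms to a complementary pair is accepted.

Condition (A2) says that each variant's set of saddle points is accepted, together with its recession directions. The rank of $N$ may exceed that of $M^\times$, so auxiliary variables are allowed.

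The canonical game $P$ of Brooks and Reny contains a saddle system. Let $\alpha$ be its solution bound. For any vector $t$ of weights on its columns, put $(x,y):=\alpha(t_1,\dots,t_{n+m})$ and $\tau:=\sum_jt_j$. Then

$$-Pt=(A^\top y-\tau c,\ \ \tau b-Ax,\ \ c^\top x-b^\top y).$$

The signs of $(x,y,\tau,-Pt)$ form a saddle system in which $Z$ is the last row. Indeed, (A1), and (A2) for $\tau>0$, follow from

$$\tau(b^\top y-c^\top x)=x^\top(A^\top y-\tau c)+y^\top(\tau b-Ax).$$

For $\tau=0$, orthogonality to the complementary pair gives $c^\top x=b^\top y=0$.

Two observations about saddle systems will be used repeatedly. Both assume that $f$ and $g$ are independent in $M$.

**(O1)** *For every basis $J$ there is an edge direction $D$ such that $(X^J_E\circ D_E,\,Y^J_E,\,+)$ is not accepted.*

The support of $Y^J$ is dependent in $M$, so it contains some $j\in J$. Take the edge direction with $D_j=Y^J_j$. The resulting pair is concordant but not complementary.

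**(O2)** *Call a cocircuit $D$ of $M$ level if $D_f=D_g=0$. If $E$ contains a copy $f'$ of $f$, then $(D_E,0,0)$ is accepted for every level $D$.*

Take $X\in M$ with $X_f=0$ and $X_g=+$. Take $Y\in M^*$ with $Y_f=+$, $Y_{f'}=-$, and all other entries zero. Then $(D_E,0,0)$ conforms to the complementary pair $(D_E\circ X_E,Y_E,+)$.

## 3 Recovering the Field

Call a class of oriented matroids *closed* if it is closed under isomorphism, minors, duality, and adding a copy of an element. For any ordered field, the oriented matroids realizable over it form a closed class, and the canonical game gives each of its programs a saddle system in the class. The main result is the converse.

**Theorem 1.** *Let $\mathcal C$ be a closed class of oriented matroids. If every program $(M,g,f)$ with $M\in\mathcal C$ has a saddle system in $\mathcal C$, then every member of $\mathcal C$ is realizable over the reals.*

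*Proof.* There are four steps. The first and third do not involve $\mathcal C$.

**Step 1.** *Let $N$ be a saddle system for a program in which $f,g$ are independent and $E$ contains a copy $f'$ of $f$. Let $J$ be a basis. Then, identifying $\tau$ with $g$, some minor of $N$ extends $M\setminus f$ by a non-loop $z$ that lies in the span of $J$ and in the span of $\{f',g\}$.*

Let $N'$ be obtained from $N$ by contracting $(E\setminus J)^*$ and deleting $J^*$. Its restriction to $S:=E\cup\{\tau\}$ is $M\setminus f$. Each of its covectors with $\tau=+$ comes from a covector of $N$ whose dual part is $Y^J_E$.

By (A2) and (O2), $X^J$ and all level cocircuits extend from $S$ to covectors of $N'$ that are non-negative on $Z$. Fix one extension of each. Let $Z_0\subseteq Z$ be the set on which all the chosen extensions vanish.

For a level cocircuit $D$, eliminate an element of its support between the extensions of $D$ and $-D$. The result vanishes on a hyperplane of $M\setminus f$ and on one further element, and hence on all of $S$. On $Z$ it is non-negative, and it is positive wherever either extension is. Compose the extension of $X^J$ with all these covectors. This gives an extension $V$ of $X^J$ that is zero on $Z_0$ and positive on $Z\setminus Z_0$.

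Suppose that contracting $Z_0$ does not lower the rank of $S$. Then the edge direction in (O1) has an extension $V'$ in $N'$ that vanishes on $Z_0$. The covector $V\circ V'$ is non-negative on $Z$, contradicting (O1).

So contracting $Z_0$ lowers the rank of $S$. Let $Z_1$ be a maximal subset of $Z_0$ whose contraction does not, and choose $z\in Z_0\setminus Z_1$. In $N'/Z_1$, the oriented matroid on $S$ is still $M\setminus f$, and $z$ is a non-loop in the span of $S$. Delete the remaining elements of $Z$. The chosen extensions all vanish on $Z_1\cup\{z\}$. Therefore $z$ lies in the hyperplane spanned by $J$ and in every hyperplane containing $f'$ and $g$, as required.

**Step 2.** *Let $M\in\mathcal C$ be connected and of rank $r\ge4$. Then $M$ is realizable over an ordered division ring $K$ with the following property: the matroid of any finite set of pairwise independent vectors in the left vector space $K^r$ underlies a member of $\mathcal C$.*

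We may delete parallel elements and restore them at the end, so assume that $M$ is simple. Suppose that a line of $M$ is disjoint from a hyperplane. Choose points $f',g$ on the line, add a copy $f$ of $f'$, and let $J$ be a basis of the hyperplane. Step 1 gives a simple extension of $M$, in $\mathcal C$ and of rank $r$, in which the line and the hyperplane meet.

Repeat this operation so that every line and hyperplane that ever arise are eventually treated. The union $\Pi$ of the resulting chain is a simple matroid of rank $r$ in which every line meets every hyperplane. Its finite subsets carry mutually consistent oriented matroids, all in $\mathcal C$.

Any two lines in a plane of $\Pi$ meet, because one of them is the intersection of the plane with a hyperplane. Hence $\Pi$ is a direct sum of projective spaces (Birkhoff, 1935). There is only one summand, because $M$ is connected and spans $\Pi$. A projective space of rank $r\ge4$ is the space of one-dimensional subspaces of $K^r$ for some division ring $K$ (Veblen and Young, 1910). Moreover, $K$ has more than two elements, since the Fano plane is not orientable (Bland and Las Vergnas, 1978). It remains to order $K$ and to realize the signs of $M$.

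Each hyperplane $H$ of $\Pi$ has a signed cocircuit $C_H$, unique up to negation. Let $u,v$ be distinct points, and let $p,q$ be points of their line other than $u$ and $v$. Choose hyperplanes $H,H'$ that meet this line exactly in $p$ and $q$, respectively, and put

$$[u,v;p,q]:=C_H(u)\,C_H(v)\,C_{H'}(u)\,C_{H'}(v)\in\{-1,1\}.$$

This sign depends only on the rank-two oriented matroid on the four points, and it is unchanged if the sign of an element is reversed. It is therefore invariant under projection from one line to another. Indeed, contracting the center leaves the oriented matroid on each line unchanged and makes each point a copy of its image, up to sign. Oriented matroids of rank two are realizable, so for four distinct points the sign is $-1$ exactly when $\{u,v\}$ separates $\{p,q\}$ on the real projective line. This happens for exactly one of the three ways of splitting the points into two pairs.

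We now denote points by vectors. For independent $u,v$ and $t\in K\setminus\{0\}$, let

$$\varepsilon(t):=[u,v;\,u+v,\,u+tv].$$

If $u,v,w$ are independent, projection from $v-w$ replaces $v$ by $w$ in this expression, and projection from $u-w$ replaces $u$ by $w$. Since $r\ge4$, such replacements connect any two independent pairs. So $\varepsilon$ does not depend on $(u,v)$. The identity $[u,v;p,q]\,[u,v;q,q']=[u,v;p,q']$, used with the pairs $(u,v)$ and $(u,tv)$, gives $\varepsilon(t't)=\varepsilon(t')\varepsilon(t)$.

Let $t\ne0,1$. The three splittings of $u,\ v,\ u+v,\ u+tv$ have signs

$$\varepsilon(t),\qquad\varepsilon(1-t),\qquad\varepsilon(1-t^{-1}),$$

as one sees from the pairs $(u,v)$, $(u+v,-v)$, and $(u+tv,-tv)$. Exactly one of these signs is $-1$. Their product is $\varepsilon(-1)$, so $\varepsilon(-1)=-1$. If $\varepsilon(s)=1$, then taking $t=-s$ gives $\varepsilon(1+s)=1$. Thus $\{s:\varepsilon(s)=1\}$ is closed under products and sums, and it contains exactly one of $s$ and $-s$ for each $s\ne0$. It is the positive cone of an order on $K$, with sign function $\varepsilon$.

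Let $H,H'$ be the kernels of linear functionals $\phi,\phi'$, and let $u,v$ be distinct points on neither. Then $H$ meets their line at $u-\phi(u)\phi(v)^{-1}v$, and similarly for $H'$. Hence

$$C_H(u)\,C_H(v)\,C_{H'}(u)\,C_{H'}(v)=\varepsilon\big(\phi(u)\,\phi(v)\,\phi'(u)\,\phi'(v)\big).\tag{3}$$

Since $K$ is infinite, we can choose $H'$ to avoid all points of $M$. Represent each such point by a vector $u$ with $\varepsilon(\phi'(u))=C_{H'}(u)$. By (3), every $C_H$ then agrees on $M$ with the sign of $\phi$ or with the sign of $-\phi$. So the vectors $(\phi(u))_u$, which form a right subspace as $\phi$ varies, realize $M$.

**Step 3.** Let $K$ be an ordered division ring, let $\beta,\gamma\in K$ be nonzero, and let $\Sigma:=\{\pm1,\pm\beta,\pm\gamma,\pm\beta\gamma,\pm\gamma\beta\}$. Take independent vectors $f,g,h$ in a left vector space over $K$, together with

$$p_s:=f-sg,\qquad q_s:=h-sg,\qquad r_s:=f-sh\qquad(s\in\Sigma).$$

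Let $M_0$ be any oriented matroid whose underlying matroid is that of these vectors.[2] Add a copy $f'$ of $f$, dualize, add a copy $g'$ of $g$, and dualize again. Call the result $M=M(\beta,\gamma)$.

[2] This is von Staudt's multiplication figure, in the form used by Dowling (1973).

*If $(M,g,f)$ has a saddle system that is realizable over some ordered division ring $K'$, then $\beta\gamma=\gamma\beta$.*

By construction, $f'$ is a copy of $f$ in $M$, $g'$ is a copy of $g$ in $M^*$, and

$$(M\setminus f)/g'\cong M_0,\qquad(M^*\setminus g)/f'\cong M_0^*,\tag{4}$$

where the surviving copy takes the place of the deleted element. In particular, $f$ and $g$ are independent in both $M$ and $M^*$. So (O2) applies to the program and to its dual.

We first describe any right subspace over $K'$ whose matroid is that of $M_0$. On the plane where coordinate $g$ equals $1$, write $x$ and $y$ for coordinates $f$ and $h$. The sets $\{f,g,p_s\}$, $\{h,g,q_s\}$, and $\{f,h,r_s\}$ are circuits. So coordinates $p_s$, $q_s$, and $r_s$ vanish on lines

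$$x=x_s,\qquad y=y_s,\qquad x=\rho_sy,$$

respectively. All these constants are nonzero, and the $x_s$ are distinct. Since $p_{st}=r_s+sq_t$, we have $x_{st}=\rho_sy_t$ whenever $s,t,st\in\Sigma$. Therefore

$$x_{st}=x_s\,x_1^{-1}\,x_t.\tag{5}$$

Taking $s=t=-1$ gives $(x_1^{-1}x_{-1})^2=1$, so $x_{-1}=-x_1$. Then (5) gives $x_{-s}=-x_s$ for all $s\in\Sigma$. For a left subspace, the same argument with all products reversed gives constants $\tilde x_s$ such that

$$\tilde x_{st}=\tilde x_t\,\tilde x_1^{-1}\,\tilde x_s,\qquad\tilde x_{-s}=-\tilde x_s.\tag{6}$$

Now realize the saddle system over $K'$. Dropping the coordinates in $Z$ gives a right subspace $W$ that realizes $M^\times$. Write $\xi$ for its primal coordinate $f'$ and $\eta$ for its dual coordinate $g'$.

By (4), the primal projection of $W$, cut by $g'=0$, is a right subspace $L$ realizing $M_0$. The dual projection, cut by $f'=0$, is a right subspace $L'$ realizing $M_0^*$. Hence

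$$\tilde L:=\Big\{u:\ \sum_eu_ew_e=0\text{ for all }w\in L'\Big\}$$

is a left subspace with the matroid of $M_0$. Let $x_s$ and $\tilde x_s$ be the constants of $L$ and $\tilde L$.

For $s\in\Sigma$, consider the basis $J=\{p_s,h,g'\}$. Let $w^s\in W$ be the unique vector with $\tau=1$ and sign vector $(X^J_E,Y^J_E,+)$. Its primal part lies in $L$, so $\xi(w^s)=x_s$. Its dual part lies in $L'$. Pairing that part with the vector $u\in\tilde L$ that has $u_{p_s}=u_h=0$ and $u_g=1$ gives $\eta(w^s)=-\tilde x_s$. In the same way, the basis $\{r_1,h,g'\}$ gives a vector $w^0$ with $\xi(w^0)=\eta(w^0)=0$.

Let $Q\subseteq W$ be the projection of the set of vectors in the realization that are non-negative on $Z$. Fourier–Motzkin elimination is valid over an ordered division ring, so $Q$ is defined by finitely many homogeneous linear inequalities. By (A2), $Q$ contains $w^0$ and every $w^s$. By (O1), there is $d\in W$, with zero dual part and $\tau(d)=0$, such that $w^0+dt\notin Q$ for all sufficiently small $t>0$. Hence one of the defining inequalities $\kappa\ge0$ has

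$$\kappa(w^0)=0\qquad\text{and}\qquad\kappa(d)<0.$$

By (O2), $Q$ contains, with both signs, the vectors that realize the level cocircuits of $M$ and of $M^*$. These vectors span the common kernel of $\xi$, $\eta$, and $\tau$ in $W$. So $\kappa$ vanishes on that kernel, and $\kappa=\lambda\xi+\mu\eta+\nu\tau$ for some $\lambda,\mu,\nu\in K'$. Evaluating at $w^0$ gives $\nu=0$, and evaluating at $d$ gives $\lambda\ne0$.

Evaluating at $w^s$ and $w^{-s}$ now gives $\pm(\lambda x_s-\mu\tilde x_s)\ge0$. Thus $x_s=\theta\tilde x_s$ for all $s\in\Sigma$, where $\theta:=\lambda^{-1}\mu$ is nonzero. By (5) and (6),

$$x_{\beta\gamma}=\theta\,\tilde x_\gamma\tilde x_1^{-1}\tilde x_\beta=x_\gamma x_1^{-1}x_\beta=x_{\gamma\beta}.$$

The $x_s$ are distinct, so $\beta\gamma=\gamma\beta$.

**Step 4.** Consider a connected member of $\mathcal C$ of rank at least four, and let $K$ be the ordered division ring given by Step 2. For any nonzero $\beta,\gamma\in K$, Step 2 allows us to choose $M_0$ in $\mathcal C$. So $M=M(\beta,\gamma)$ is in $\mathcal C$ and has a saddle system $N\in\mathcal C$.

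The circuits listed in Step 3 show that $M_0$ is connected. So are $M\setminus f$ and $M^*\setminus g$, which are series extensions of $M_0$ and $M_0^*$. Hence $E\cup E^*\cup\{\tau\}$ lies in one connected component of $N$. That component has rank at least four. It is itself a saddle system, since its covectors extend by zero to the other components. By Step 2 it is realizable over an ordered division ring, and by Step 3, $\beta\gamma=\gamma\beta$.

Thus $K$ is an ordered field. Realizability is a finite system of polynomial sign conditions with integer coefficients, so by Tarski's transfer principle it passes from the real closure of $K$ to the reals. This settles the connected members of rank at least four and, by duality, those of corank at least four. The remaining connected members have rank at most three and at most six elements, and are realizable over the reals (Goodman and Pollack, 1980). Finally, every member of $\mathcal C$ is a direct sum of connected members. □

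**Remark 1.** The saddle system inside the canonical game does not depend on the solution bound $\alpha$. So no other choice of $\alpha$ avoids Theorem 1. Neither does adding rows or columns, as long as this system remains a minor. The theorem applies equally to the games of Dantzig (1951), von Stengel (2024), and Adler and von Stengel (2026).

**Remark 2.** Step 3 gives an explicit example. Take non-commuting elements $\beta,\gamma$ of an ordered division ring, such as Hilbert's ring of twisted Laurent series. Orient $M_0$ by the vectors that define it. Then $M(\beta,\gamma)$ is an LP problem in three variables over that ring, and strong duality holds for it and for all its variants. Yet it has no saddle system, of any size, over any ordered division ring.

**Remark 3.** The definition of a saddle system marks the scope of Theorem 1. The further constraints must be the same for all variants of the program, which prevents them from being written down after one variant has been solved. They must accept the whole set of saddle points, as the canonical game does once the sign constraint on its last column is dropped. And one system must carry both $x$ and $y$. The theorem does not address reductions that give $x$ to one player and $y$ to the other.

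## 4 Addendum: A Single Program

Theorem 1 applies its hypothesis repeatedly, to saddle systems as well as to the original programs. Here we determine what one application requires.

A *pivot* passes from a basis $J$ to a basis $J'=(J\setminus\{j\})\cup\{i\}$. If $X^{J'}=X^J$, its *gain* $\delta(J,J')$ is zero. Otherwise, let $D$ be the edge direction with $D_j=X^{J'}_j$. In a realization of the rank-two contraction by $J\cap J'$, the vector $X^{J'}$ is a positive combination of $X^J$ and $D$, and we put $\delta(J,J'):=D_f$. Reversing a pivot negates its gain. By (2), in both cases

$$\delta(J,J')=-X^{J'}_jY^J_j.$$

So the gain of the same pivot in the dual program is $-Y^{J'}_iX^J_i=-\delta(J,J')$.

An *improving cycle* is a closed sequence of pivots whose gains are non-negative and not all zero. Programs without one are called Euclidean (Björner et al., 1999, Section 10.5).

**Theorem 2.** *For a program in which $E$ contains a copy of $f$, the following are equivalent.*

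*(i) It has a saddle system.*

*(ii) It has a saddle system with $|Z|=1$.*

*(iii) It has no improving cycle.*

*The implication from (iii) to (ii) holds for every program.*

*Proof.* Clearly (ii) implies (i).

Suppose that (i) holds and that an improving cycle starts at $J_0$. Some gain is nonzero, so $f$ and $g$ are independent. Step 1 adds a non-loop $z$ in the spans of $J_0$ and $\{f,g\}$. It is not parallel to $g$, because $J_0$ does not span $g$. After reversing the sign of $z$ if necessary, we therefore have $D_z=D_f$ whenever $D_g=0$. The sign $X^J_z$ starts at zero and stays non-negative along the cycle. After the first positive gain it becomes and remains positive. So the cycle cannot return to $J_0$, and (iii) follows.

Now assume (iii). Number the strongly connected components of the graph of pivots with non-negative gain in topological order. This gives an integer $\pi(J)$ for each basis, such that $\pi(J')-\pi(J)$ has sign $\delta(J,J')$ for every pivot. By basis exchange, bases with the same $X^J$, or with the same $Y^J$, are connected by pivots of gain zero. So they have the same value of $\pi$.

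A flat of $M^\times$ consists of a flat of $M\setminus f$ and a flat of $M^*\setminus g$, both or neither containing $\tau$. If these have coranks $k_1$ and $k_2$, its corank is $k_1+k_2$ in the first case and $k_1+k_2-1$ in the second. So, up to negation, the cocircuits of $M^\times$ are of three kinds, to which we assign the signs

$$\sigma(X^J_E,Y^{J'}_E,+):=\operatorname{sign}\big(\pi(J)-\pi(J')\big),\qquad\sigma(D_E,0,0):=D_f,\qquad\sigma(0,D'_E,0):=D'_g.$$

Here $D$ and $D'$ are edge directions of the program and of its dual. Put $\sigma(-C):=-\sigma(C)$.

We use Las Vergnas's extension theorem (Björner et al., 1999, Proposition 7.1.4 and Theorem 7.1.8). It states that such an assignment gives the signs of a new element, in an extension of the same rank, if it does so in every contraction of rank two. Each further cocircuit of the extension has the form $(C\circ C',0)$, where $C$ and $C'$ both conform to $C\circ C'$ and $\sigma(C)=-\sigma(C')\ne0$.

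Up to exchanging the program with its dual, there are three kinds of flats of corank two.

- The flat avoids $\tau$ and $(k_1,k_2)=(2,1)$. The contraction is an affine line of primal basic solutions, with a direction $D$ and a fixed dual solution. Along $D$, the function $\pi$ is strictly increasing, constant, or strictly decreasing according to $D_f$. So $\sigma$ is the sign of an affine function.
- The flat contains $\tau$ and $(k_1,k_2)=(2,0)$. Then $\sigma$ is the sign of the element $f$.
- The flat contains $\tau$ and $(k_1,k_2)=(1,1)$. There are only two opposite pairs of cocircuits, and a linear function can take any signs on them.

So $\sigma$ defines an extension $N$ of $M^\times$ by an element $z$. We check that it is a saddle system.

Fix a basis $J'$, contract $(E\setminus J')^*$, and delete $(J')^*$. In this minor, $z$ vanishes at $X^{J'}$ and has the sign (2) on the edge directions of $J'$. So its fundamental circuit is $Y^{J'}_E$ on $E$, zero at $\tau$, and $+$ at $z$. By orthogonality, a concordant cocircuit $(X^J_E,Y^{J'}_E,+)$ has $\sigma=0$ if it is complementary, and $\sigma=-$ otherwise.

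Let $U=(X_E,Y_E,+)$ be any concordant pair. If $(D_E,0,0)$ conforms to $U$, then orthogonality of $D$ and $Y$ gives $D_f\le0$, with equality exactly when all the products $D_eY_e$, $e\in E$, vanish. The corresponding statement holds for dual edge directions. Thus every cocircuit conforming to $U$ has $\sigma\le0$. If $U$ is complementary, they all have $\sigma=0$, which proves (A2).

Suppose instead that $X_eY_e=+$ for some $e\in E$. Among the cocircuits conforming to $U$, one is nonzero at $e$ and one is nonzero at $e^*$. If either is an edge direction, it has $\sigma=-$. If neither is, the primal part of the first and the dual part of the second form a cocircuit with $\sigma=-$ that conforms to $U$. Hence $(U,-)\in N$.

By the description of the cocircuits of $N$, none that is positive at $z$ conforms to $(U,+)$. So $(U,+)\notin N$. Also $(U,0)\notin N$, since otherwise $(U,0)\circ(-U,+)=(U,+)$ would be in $N$. Thus $U$ is not accepted, which proves (A1). □

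Fukuda (1982) and Mandel (1982) found $3\times3$ programs with improving cycles (see Björner et al., 1999, Section 10.4). Adding a copy of the objective preserves the cycle. The result is a $4\times3$ program that obeys strong duality but has no saddle system at all.

In the other direction, the program of Remark 2 has no improving cycle, because its objective takes values in an ordered ring. So it has a saddle system, although neither it nor that system is realizable over a field. The requirement in Theorem 1 that saddle systems stay in the class therefore matters.
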